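# On the Laws of Additive Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive conditional independence is an orthogonality relation among spaces of additive functions of a random vector. The semi-graphoid axioms that justify its use in graphical models follow from Hilbert space geometry alone, and we ask whether the random vector imposes any further laws. For laws about arbitrary subvectors it does not: the relation of any finite family of closed subspaces is reproduced by subvectors of length three. For laws about individual variables it does: we construct a nonsingular gaussian vector, with arbitrarily weak correlations, whose conditional independences are not the additive conditional independences of any random vector. The obstruction is of Bell type. We conclude that, unlike conditional independence, additive conditional independence cannot be characterized by axioms of the semi-graphoid form. This remains so with infinitely many axioms, even if each may single out a bounded number of individual variables.

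**Key words and phrases.** Additive conditional independence; Bell inequality; covariance operator; gaussian graphical model; geometric orthogonality; semi-graphoid.

## 1 Introduction

The additive semi-graphoid model of Li, Chun, and Zhao (2014) is a nonparametric graphical model that requires only one-dimensional kernels. It achieves this by replacing conditional independence with additive conditional independence (ACI). For later developments, see Lee, Li, and Zhao (2016), Li and Solea (2018), Lee, Liu, Li, and Zhao (2020), and Tao, Li, and Xue (2021).

To fix notation, let $X=(X^1,\dots,X^p)^\top$ be a random vector, and let $\mathcal A_{X^i}$ be the space of all centered square-integrable functions of $X^i$. For $C\subseteq\Gamma=\{1,\dots,p\}$, let $\mathcal A_{X^C}$ be the closed span of the $\mathcal A_{X^i}$ with $i\in C$, and let $P_C$ be the projection onto it. For disjoint $A,B,C\subseteq\Gamma$, the statement $X^A\perp\!\!\!\perp_A X^B\mid X^C$ means

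$$(I-P_C)\mathcal A_{X^A}\perp(I-P_C)\mathcal A_{X^B}.\tag{1}$$

The case for reading a graph from (1) is that it satisfies the semi-graphoid axioms of Pearl and Verma (1987). The proof uses only projections, and so it applies equally to the orthogonality relation among abstract subspaces in Lauritzen (1996, page 31). Li, Chun, and Zhao remark that what sets their construction apart is the underlying random vector. Our question is whether this difference is visible in the logic: *does ACI obey any law that subspaces in general do not?*

The answer depends on what the letters in a law stand for. If they stand for arbitrary subvectors, as in the semi-graphoid axioms, then the laws of ACI are exactly those of Hilbert space (Theorem 1 and Corollary 1). If they stand for individual variables, then ACI has laws that fail even for nonsingular gaussian vectors (Theorem 2). No bound on the number of individual variables suffices to list these laws (Theorem 3).

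Li, Chun, and Zhao observed that a conditional independence of a gaussian vector need not be an ACI of the same vector. Theorem 2 shows that it may be impossible to repair this with any other vector, whatever its distribution. For ordinary conditional independence, a gaussian relation on seven nodes with no binary representation is given in arXiv:2612.43101 (Theorem 8). Our result concerns ACI and does not restrict the state spaces. The closest precedents for Theorem 3 are due to Studený (1992) and Sullivant (2009), who ruled out finite axiom systems for discrete and for gaussian conditional independence. Theorem 3 also rules out infinite systems, and its analogue for conditional independence of arbitrary random vectors is false.

In section 2 we define the relations and axioms to be compared. Section 3 treats laws for subvectors, and section 4 constructs a gaussian relation that is not additive. In section 5 we derive the consequences for axiomatization, and section 6 lists some open questions.Ate the end of the paper, the Appendix collects the proofs.

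## 2 Geometric relations and axioms

By a relation on $\Gamma$ we mean a set of triples $(A,C,B)$ of disjoint subsets of $\Gamma$.

**Definition 1.** *Let $H_1,\dots,H_p$ be closed subspaces of a separable real Hilbert space. Let $H_C$ be the closed span of the $H_i$ with $i\in C$, and let $P_C$ be the projection onto it. The set of triples satisfying*

$$(I-P_C)H_A\perp(I-P_C)H_B$$

*is called a geometric relation. A relation is called additive if it arises in this way with $H_i=\mathcal A_{X^i}$ for some random vector $X$.*

The conditional independence relation of a centered gaussian vector $Y$ is geometric, with $H_i=\operatorname{span}\{Y^i\}$. We call it a *gaussian relation*. Note that additive relations use the full $L_2$ spaces, which is the case of main interest in Li, Chun, and Zhao (2014).

**Definition 2.** *An axiom in the letters $A_1,\dots,A_n$ is a Boolean combination of statements $(A,C,B)\in\mathcal R$, where $A,B,C$ are disjoint unions of letters. An axiom of order $k$ is asserted for all disjoint sets $A_1,\dots,A_n$ such that $A_1,\dots,A_k$ are singletons.*

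The semi-graphoid, intersection, and composition axioms have order zero. Weak transitivity has order one.

For conditional independence, the axioms of order zero determine which relations can occur. Indeed, a subvector can be coded as a single real variable. So if a relation on $p$ nodes is impossible for single variables, then the assertion that $A_1,\dots,A_p$ do not stand in that relation is a valid axiom of order zero. This argument is not available for ACI, because merging variables enlarges their additive space.

## 3 Laws for subvectors

Our first result shows that additive spaces of subvectors are, for logical purposes, arbitrary subspaces.

**Theorem 1.** *For every geometric relation $\mathcal R$ on $\{1,\dots,p\}$, there is a random vector $(Z^1,\dots,Z^p)$ in $\mathbb R^{3p}$, each $Z^i$ having three coordinates, such that*

$$(A,C,B)\in\mathcal R\iff Z^A\perp\!\!\!\perp_A Z^B\mid Z^C.$$

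*Here ACI is taken with respect to the $3p$ coordinates.*

**Corollary 1.** *An axiom of order zero holds for all additive relations if and only if it holds for all geometric relations.*

The difficulty is that $\mathcal A_{X^i}$ cannot contain a function without containing its nonlinear transformations, and these create unwanted dependence. The next lemma avoids this by writing a signal as a sum of three variables. Two of them are each independent of the signal, and the law of the third depends on the signal only linearly.

Let $\omega=(\omega_1,\omega_2,\dots)$ be independent fair signs. Let $\mu$ be the law of $b+s-s'$ for independent fair bits $b,s,s'\in\{0,1\}$. It has mean $1/2$ and variance $3/4$.

**Lemma 1.** *Let $h_1,h_2,\dots$ be finite linear combinations of the coordinates of $\omega$. There are constants $c_n>0$ and random sequences $U,V,W$ such that, with $g_n=c_nh_n$, we have $\sum_n\|g_n\|_\infty\le1/4$ and:*

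1. *$U$ and $V$ are each independent of $\omega$, with coordinates uniform on $[0,2)$;*
2. *given $\omega$, the sequence $W$ has density $1+\frac43\sum_n g_n(\omega)(w_n-\frac12)$ with respect to $\mu^\infty$;*
3. *$W_n+V_n-U_n=\frac12+g_n$ for all $n$.*

The last step of the proof is the dithering identity of quantization theory (Schuchman, 1964). Prescribing both the marginal laws and the sum of several variables is also the theme of joint mixability (Wang and Wang, 2016).

## 4 A gaussian relation that is not additive

For individual variables, a non-geometric law is easy to find if degenerate configurations are allowed.

**Proposition 1.** *Suppose that $X^1$ and $X^2$ are independent and*

$$(X^1,X^2)\perp\!\!\!\perp_A X^3\mid X^4,\qquad (X^1,X^2)\perp\!\!\!\perp_A X^4\mid X^3,\qquad X^3\perp\!\!\!\perp_A X^4\mid(X^1,X^2).$$

*Then $X^3$ is independent of $X^1$ or of $X^2$.*

The corresponding gaussian statement fails when $Y^1,Y^2$ are independent and $Y^3=Y^4=Y^1+Y^2$. However, this counterexample is singular, whereas graphical models are built on invertible covariance operators. The next theorem shows that the phenomenon persists arbitrarily far from singularity.

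We say that $X$ *obeys* a gaussian vector $Y$ of the same length if $Y^A\perp\!\!\!\perp Y^B\mid Y^C$ implies $X^A\perp\!\!\!\perp_A X^B\mid X^C$ for all disjoint $A,B,C$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is a gaussian vector $Y$ with unit variances such that:*

1. *the smallest eigenvalue of $\operatorname{var}(Y)$ is at least $1-\varepsilon$;*
2. *$Y^1$ and $Y^2$ are dependent;*
3. *$X^1$ and $X^2$ are independent for every random vector $X$ that obeys $Y$.*

*In particular, the gaussian relation of $Y$ is not additive.*

By part 1, regressing any coordinate of $Y$ on all the others explains at most a fraction $\varepsilon$ of its variance. Part 3 requires no regularity of $X$.

The proof uses the covariance operators $\Sigma_{ij}:\mathcal A_{X^j}\to\mathcal A_{X^i}$, given by $\Sigma_{ij}f=E(f\mid X^i)$. We first use ACI statements to force these operators to behave like a prescribed correlation matrix. Encoding arithmetic by independence statements is a familiar technique for scalar gaussian variables (Boege, 2022). Here the encoding must work for operators.

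**Lemma 2.** *Let $\varepsilon\in(0,1)$, and let $\rho\in(0,\varepsilon^2/16]$ be rational. Let $v_1,\dots,v_q$, with $q\ge3$, be unit vectors in $\mathbb Q^d$, no two of which are orthogonal. Repetitions are allowed. Put $r_{ij}=\rho\,v_i^\top v_j$ for $i\ne j$.*

*Then there is a gaussian vector $Y$ with unit variances and $\operatorname{var}(Y)\succeq(1-\varepsilon)I$, whose first $q$ coordinates have correlations $r_{ij}$, with the following property. If $X$ obeys $Y$, then there are bounded operators $T_{ij}:\mathcal A_{X^j}\to\mathcal A_{X^i}$ such that, for all $i,h,j\le q$,*

$$T_{ij}^*=T_{ji},\qquad T_{ih}T_{hj}=T_{ij},\qquad\text{and}\qquad\Sigma_{ij}=r_{ij}T_{ij}\ \text{ if }i\neq j.\tag{2}$$

Lemma 2 is purely geometric. The random vector enters through the fact that conditional expectations preserve nonnegativity.

**Lemma 3.** *Suppose that $\Sigma_{ij}\Sigma_{jh}\Sigma_{hi}=-\kappa\Pi$, where $\kappa>0$ and $\Pi$ is an orthogonal projection in $\mathcal A_{X^i}$. Then every $f\in\operatorname{ran}\Pi$ with $Ef^2=1$ satisfies $|f|\le\kappa^{-1/2}$ almost surely.*

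If $X^1$ and $X^2$ are dependent, the two lemmas produce uniformly bounded random variables with correlations $r_{ij}$. Correlations of bounded variables satisfy inequalities of the kind discovered by Bell (1964). General correlation matrices can violate such inequalities by arbitrarily large factors (Kashin and Szarek, 2003; Alon, Makarychev, Makarychev, and Naor, 2006). We prove the violation we need directly, adapting the argument behind Grothendieck's (1954) theorem that a closed subspace of $L_2$ consisting of bounded functions is finite-dimensional.

## 5 Consequences for axiomatization

Call $X$ a *positive binary vector* if it takes values in $\{-1,1\}^p$ and gives positive probability to every point. For a centered vector of this kind, $\mathcal A_{X^i}=\operatorname{span}\{X^i\}$, so ACI is the vanishing of partial covariances. See Tao, Li, and Xue (2021).

**Theorem 3.** *For every $k$, there is a nonsingular gaussian relation that is not additive, and yet satisfies every axiom of order at most $k$ that holds for the ACI relations of all positive binary vectors.*

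Thus no set of axioms of bounded order, finite or infinite, characterizes ACI. The same is true within any class of random vectors that contains the positive binary vectors, such as the class with an invertible additive covariance operator.

The examples in Theorem 2 have smallest eigenvalue close to one. Their largest eigenvalue cannot also be close to one, as the following application of Krivine's (1979) argument shows.

**Proposition 2.** *If all eigenvalues of a correlation matrix lie in $[1/2,3/2]$, then its gaussian relation is the ACI relation of a positive binary vector.*

Finally, consider a valid rule that deduces one conditional independence statement from finitely many others. It remains valid when the same subvector is added to every conditioning set, because it can be applied to the conditional distributions. The next proposition shows that this principle fails for ACI.

**Proposition 3.** *For every nonsingular gaussian vector $Y$, there is a positive binary vector $(X,W)$ such that*

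$$X^A\perp\!\!\!\perp_A X^B\mid(X^C,W)\iff Y^A\perp\!\!\!\perp Y^B\mid Y^C.$$

*In particular, the rule in part 3 of Theorem 2 becomes false after conditioning on $W$.*

## 6 Conclusions

We have shown that ACI has exactly the laws of Hilbert space when its arguments are subvectors. When its arguments are individual variables it has further laws, of unbounded order, which come from the positivity of conditional expectation. The parallel between additive and gaussian graphical models is therefore exact in the first sense and fails in the second.

The vectors in Theorem 2 are very long, and we do not know the smallest number of nodes on which a nonsingular gaussian relation fails to be additive. We also do not know whether subvectors of length two suffice in Theorem 1. Length one is excluded by Theorem 2.

## References

- Alon N, Makarychev K, Makarychev Y, Naor A. Quadratic forms on graphs. *Inventiones Mathematicae*. 2006; 163:499–522.
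- Bell JS. On the Einstein Podolsky Rosen paradox. *Physics*. 1964; 1:195–200.
- Boege T. *The Gaussian Conditional Independence Inference Problem*. PhD thesis, Otto-von-Guericke-Universität Magdeburg; 2022.
- *Conditional-independence structures of four binary variables*. Preprint, arXiv:2612.43101.
- Grothendieck A. Sur certains sous-espaces vectoriels de $L^p$. *Canadian Journal of Mathematics*. 1954; 6:158–160.
- Kashin BS, Szarek SJ. On the Gram matrices of systems of uniformly bounded functions. *Proceedings of the Steklov Institute of Mathematics*. 2003; 243:227–233.
- Krivine JL. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*. 1979; 31:16–30.
- Lauritzen SL. *Graphical Models*. Oxford: Clarendon Press; 1996.
- Lee K-Y, Li B, Zhao H. On an additive partial correlation operator and nonparametric estimation of graphical models. *Biometrika*. 2016; 103:513–530.
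- Lee K-Y, Liu T, Li B, Zhao H. Learning causal networks via additive faithfulness. *Journal of Machine Learning Research*. 2020; 21(51):1–38.
- Li B, Chun H, Zhao H. On an additive semigraphoid model for statistical networks with application to pathway analysis. *Journal of the American Statistical Association*. 2014; 109:1188–1204.
- Li B, Solea E. A nonparametric graphical model for functional data with application to brain networks based on fMRI. *Journal of the American Statistical Association*. 2018; 113:1637–1655.
- Pearl J, Verma T. The logic of representing dependencies by directed graphs. *Proceedings of AAAI*; 1987.
- Schuchman L. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*. 1964; 12:162–165.
- Studený M. Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference*, volume B. 1992; 377–396.
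- Sullivant S. Gaussian conditional independence relations have no finite complete characterization. *Journal of Pure and Applied Algebra*. 2009; 213:1502–1506.
- Tao J, Li B, Xue L. An additive graphical model for discrete data. 2021; arXiv:2112.14674.
- Wang B, Wang R. Joint mixability. *Mathematics of Operations Research*. 2016; 41:808–826.

## Appendix: proofs

Two elementary facts will be used repeatedly.

**Fact 1.** Let $N_1,\dots,N_p$ be closed subspaces that are orthogonal to each other and to every $H_j$. Then the families $(H_i\oplus N_i)$ and $(H_i)$ have the same geometric relation. Indeed, for disjoint $A$ and $C$, the residual space of $H_A\oplus N_A$ given $H_C\oplus N_C$ is $(I-P_C)H_A\oplus N_A$.

**Fact 2.** Let $D$ be a symmetric matrix with zero diagonal and entries in $[-1,1]$. Suppose $I+\sin(\pi D/2)$ is positive definite, where the sine acts entrywise. Then $I+D$ is the covariance matrix of a centered positive binary vector. To see this, take the signs of a centered gaussian vector with covariance $I+\sin(\pi D/2)$. By Sheppard's formula, the signs of two standard gaussian variables with correlation $t$ have covariance $(2/\pi)\arcsin t$.

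### Proof of Lemma 1

*Step 1: finite couplings.* Fix $\omega$. Let $\beta_n$ be the product of the Bernoulli laws with means $\frac12+g_l$, $l\le n$, and let $\lambda_n$ be the uniform law on $\{0,1\}^n$. Let $\nu_n$ have density

$$1+\tfrac43\sum_{l\le n}g_l\,(w_l-\tfrac12)$$

with respect to $\mu^n$. If $\sum_l\|g_l\|_\infty\le1/4$, then $\beta_n$ and $\nu_n$ are probability measures, and they have the same mean vector.

We choose the $c_n$ inductively so that, for each value of $(h_1,\dots,h_n)$, there is a strictly positive law $\pi_n$ of $(b,s,s')\in(\{0,1\}^n)^3$ with

$$(b,s)\sim\beta_n\otimes\lambda_n,\qquad(b,s')\sim\beta_n\otimes\lambda_n,\qquad b+s-s'\sim\nu_n.\tag{3}$$

Let $\Lambda$ be the linear map that sends a signed measure on $(\{0,1\}^n)^3$ to its images under these three maps. We first show that the target in (3) lies in the range of $\Lambda$. By linear algebra, it suffices to check that every identity

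$$a(b,s)+a'(b,s')=\phi(b+s-s')\quad\text{for all }b,s,s'\tag{4}$$

implies

$$\int a\,d(\beta_n\otimes\lambda_n)+\int a'\,d(\beta_n\otimes\lambda_n)=\int\phi\,d\nu_n.\tag{5}$$

Fix $b$ and $l$, and let $e_l$ be the $l$th unit vector. If $s_l=s'_l=0$, then adding $e_l$ to both $s$ and $s'$ does not change the right side of (4). Hence

$$a(b,s+e_l)-a(b,s)=a'(b,s')-a'(b,s'+e_l).$$

Both sides must therefore be constant in $(s,s')$. So $a(b,\cdot)$ and $a'(b,\cdot)$ are affine with opposite slopes, and $\phi$ is affine on the box $b+\{-1,0,1\}^n$. These boxes cover $\{-1,0,1,2\}^n$, and they all contain $\{0,1\}^n$. Thus $\phi$ is affine.

Now integrate (4) against $\beta_n\otimes\lambda_n\otimes\lambda_n$. The right side gives the value of $\phi$ at the mean of $\beta_n$. This is also the mean of $\nu_n$, which proves (5).

Suppose $c_1,\dots,c_{n-1}$ and $\pi_{n-1}$ have been found, starting from the trivial law $\pi_0$. With $c_n=0$, condition (3) is met by the strictly positive law $\pi^\circ$ that appends three independent fair bits to $\pi_{n-1}$. For $c_n>0$, the target changes by an element of the range of $\Lambda$ of size $O(c_n)$. Apply a fixed linear right inverse of $\Lambda$ on its range to this change, and add the result to $\pi^\circ$. The sum satisfies (3), and it is strictly positive when $c_n$ is small. Since $(h_1,\dots,h_n)$ takes finitely many values, one $c_n>0$ works for all of them. We also require $\|g_n\|_\infty\le2^{-n-2}$.

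*Step 2: passage to the limit.* Pad $(b,s,s')$ with zeros, and consider its joint law with $\omega$ on the compact space $\{-1,1\}^\infty\times(\{0,1\}^\infty)^3$. Let $(\omega,B,S,S')$ have a subsequential weak limit as its law, and put $W=B+S-S'$.

The laws in (3) are consistent as $n$ grows. Hence the probability of each cylinder event for $(\omega,b,s)$, $(\omega,b,s')$, or $(\omega,b+s-s')$ is eventually constant. It follows that $W$ has property 2. It also follows that, given $\omega$:

- the $B_n$ are independent Bernoulli variables with means $t_n=\frac12+g_n$;
- each of $S$ and $S'$ is a sequence of independent fair bits that is independent of $B$.

*Step 3: dithering.* Given $(\omega,B,S,S')$, draw the $\theta_n$ independently, uniformly on $[1-t_n,1)$ if $B_n=1$ and on $[0,1-t_n)$ if $B_n=0$. Put $\theta'_n=\theta_n+t_n-B_n$, which is the fractional part of $\theta_n+t_n$.

Given $\omega$, each of $\theta$ and $\theta'$ is a sequence of independent uniform variables on $[0,1)$. Moreover, $(\theta,\theta')$ is conditionally independent of $S$, and also of $S'$. Therefore $U=S+\theta$ and $V=S'+\theta'$ have property 1. Finally,

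$$W_n+V_n-U_n=B_n+\theta_n'-\theta_n=t_n,$$

which is property 3. ∎

### Proof of Theorem 1

Let $H_1,\dots,H_p$ define $\mathcal R$. Choose a dense sequence in each $H_i$, list all the chosen vectors in one sequence, and apply the Gram–Schmidt procedure. Send the resulting orthonormal vectors to $\omega_1,\omega_2,\dots$. After this isometry, each $H_i$ is the closed span of a sequence of finite linear combinations of the $\omega_n$.

Apply Lemma 1 to each of these sequences, and take the $p$ resulting triples to be conditionally independent given $\omega$. A Borel injection codes each random sequence as a real variable without changing its $L_2$ space. Let $Z^i$ be the $i$th coded triple $(U,V,W)$, and let $\mathcal A_i$ be the closure of $\mathcal A_U+\mathcal A_V+\mathcal A_W$.

Property 3 gives $g_n=(W_n-\frac12)+(V_n-1)-(U_n-1)$, so $H_i\subseteq\mathcal A_i$. By property 1, $E(f\mid\omega)=0$ for $f\in\mathcal A_U+\mathcal A_V$. By property 2, $W$ has law $\mu^\infty$, and for $f\in\mathcal A_W$,

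$$E(f\mid\omega)=\tfrac43\sum_n g_n\,E\{f(W)(W_n-\tfrac12)\}\in H_i,$$

where the series converges uniformly.

Thus $E(\cdot\mid\omega)$ maps $\mathcal A_i$ onto its subspace $H_i$. Consequently $\mathcal A_i=H_i\oplus N_i$, where

$$N_i=\{f\in\mathcal A_i:E(f\mid\omega)=0\}.$$

Each $N_i$ is orthogonal to all functions of $\omega$, and the $N_i$ are mutually orthogonal by conditional independence. Fact 1 completes the proof. ∎

### Proof of Corollary 1

Additive relations are geometric, which gives one direction. Conversely, suppose an axiom of order zero fails for a geometric relation at the sets $A_1,\dots,A_n$. Apply Theorem 1 to the subspaces $H_{A_1},\dots,H_{A_n}$. The axiom then fails for ACI at the subvectors $Z^1,\dots,Z^n$. ∎

### Proof of Proposition 1

Let $\mathcal K$ be the $\sigma$-field of events that, up to null sets, are determined by $X^3$ and also by $X^4$. For $f\in\mathcal A_{X^1}+\mathcal A_{X^2}$, the first two ACI statements give $P_{\{3,4\}}f=E(f\mid X^4)=E(f\mid X^3)$. So this function is $\mathcal K$-measurable.

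The third statement gives $\mathcal A_{X^3}\cap\mathcal A_{X^4}\subseteq\mathcal A_{X^1}+\mathcal A_{X^2}$. A sum of two independent variables that takes at most two values has a constant summand. Hence every event in $\mathcal K$ is determined by $X^1$ or by $X^2$.

Suppose that for both $i=1$ and $i=2$ there is an $f_i\in\mathcal A_{X^i}$ with $E(f_i\mid X^3)\ne0$. The event $F_i=\{E(f_i\mid X^3)>0\}$ lies in $\mathcal K$ and is correlated with $f_i$. It is therefore nontrivial and determined by $X^i$. But then $F_1\cap F_2\in\mathcal K$ is determined by neither $X^1$ nor $X^2$, a contradiction. ∎

### Proof of Lemma 2

*The gaussian vector.* Choose a positive integer $K$ such that $K\rho$, all $Kr_{ij}$, and all $Kr_{ih}r_{hj}$ are integers. Put $m=4K\rho$ and $\gamma=\{2/(K\varepsilon)\}^{1/2}$. For each pair $i<j\le q$, introduce $2m$ auxiliary nodes $a$. Give $m$ of them the sign $s_a=1$ and the other $m$ the sign $s_a=-1$. Define

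$$Y^i=\sqrt\rho\,v_i^\top Z+\sqrt{\varepsilon/2}\,\xi_i+\zeta_i,\qquad Y^a=\gamma(\xi_i+s_a\xi_j)+\zeta_a.$$

The ingredients are mutually independent, centered, and gaussian:

- $Z$ has covariance $I_d$, and each $\xi_i$ has variance one;
- each $\zeta_i$ has variance $1-\rho-\varepsilon/2\ge1-\varepsilon$;
- for each pair and each sign, the vector of the $m$ variables $\zeta_a$ has covariance $I_m-2\gamma^2 1_m1_m^\top$.

The last matrix has smallest eigenvalue $1-2m\gamma^2=1-16\rho/\varepsilon\ge1-\varepsilon$. So $Y$ has unit variances, $\operatorname{var}(Y)\succeq(1-\varepsilon)I$, and $\operatorname{cov}(Y^i,Y^j)=r_{ij}$.

*The operator identities.* Fix $i<j\le q$ and a third index $h\le q$. The variable $Y^h$ and the $2m$ auxiliary variables of the pair $(i,j)$ are pairwise uncorrelated. Also,

$$\operatorname{cov}(Y^i,Y^a)\operatorname{cov}(Y^a,Y^j)=s_a/K.$$

For a set $S$ of these auxiliary nodes, put $n(S)=\sum_{a\in S}s_a$. Computing partial covariances gives

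$$Y^i\perp\!\!\!\perp Y^j\mid Y^S\quad\text{if }n(S)=Kr_{ij},\tag{6}$$

$$Y^i\perp\!\!\!\perp Y^j\mid(Y^h,Y^S)\quad\text{if }n(S)=K(r_{ij}-r_{ih}r_{hj}).\tag{7}$$

Both integers have absolute value at most $2K\rho\le m-1$. So such sets $S$ exist, and they can be chosen to avoid any one node of each sign.

Suppose $X$ obeys $Y$. Then $\mathcal A_{X^h}$ and the spaces $\mathcal A_{X^a}$ are pairwise orthogonal, so projections onto their sums are sums of projections. With $M_a=\Sigma_{ia}\Sigma_{aj}$, statement (6) becomes

$$\Sigma_{ij}=\sum_{a\in S}M_a\quad\text{if }n(S)=Kr_{ij}.$$

Let $a$ and $b$ have opposite signs, and choose such an $S$ that contains neither. Comparing $S$ with $S\cup\{a,b\}$ gives $M_a+M_b=0$. Hence $M_a=s_aM$ for a single operator $M$, and $\Sigma_{ij}=Kr_{ij}M$. Statement (7) now gives

$$\Sigma_{ih}\Sigma_{hj}=\Sigma_{ij}-K(r_{ij}-r_{ih}r_{hj})M=Kr_{ih}r_{hj}M.$$

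Define $T_{ij}=\Sigma_{ij}/r_{ij}$ for $i\neq j$, so that $T_{ij}^*=T_{ji}$. The last display and its adjoint show that $T_{ih}T_{hj}=T_{ij}$ whenever $i,h,j$ are distinct.

*Repeated indices.* For distinct $i,h,j$,

$$T_{ij}T_{ji}=T_{ih}T_{hj}T_{ji}=T_{ih}T_{hi}.$$

So the self-adjoint operator $T_{ii}=T_{ij}T_{ji}$ does not depend on $j\ne i$. Further,

$$T_{ii}T_{ij}=T_{ih}T_{hi}T_{ij}=T_{ih}T_{hj}=T_{ij}.$$

Taking adjoints gives $T_{ji}T_{ii}=T_{ji}$. Multiplying the last display on the right by $T_{ji}$ gives $T_{ii}^2=T_{ii}$. This proves (2). ∎

### Proof of Lemma 3

Write $E_i=E(\cdot\mid X^i)$. Let $F$ be an event determined by $X^i$, and put $g=1_F-\Pr(F)$. Conditional expectations preserve nonnegativity and fix constants. Therefore

$$0\le\langle1_F,E_iE_jE_h1_F\rangle=\Pr(F)^2-\kappa\|\Pi g\|^2\le\Pr(F)^2-\kappa\{E(f1_F)\}^2.$$

Thus $|E(f1_F)|\le\kappa^{-1/2}\Pr(F)$. Taking $F=\{f>\kappa^{-1/2}\}$ and $F=\{f<-\kappa^{-1/2}\}$ shows that both events have probability zero. ∎

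### Proof of Theorem 2

*The configuration.* Fix a rational $\rho\in(0,\varepsilon^2/16]$. Put $C=\sqrt{10}/\rho^2$, and choose an integer $d\ge4C^2$.

Let $\mathcal V\subset\mathbb Q^d$ be a finite set of unit vectors, no two of them orthogonal, such that every unit vector is within distance $0.01$ of a member of $\mathcal V$. Such a set exists because rational points are dense in the sphere, and each successive choice has to avoid only finitely many hyperplanes.

Choose an integer $N\ge100|\mathcal V|/\rho$. Let $v_1,\dots,v_q$ list each member of $\mathcal V$ exactly $N$ times, and let $Y$ be given by Lemma 2. Part 1 holds by that lemma, and part 2 holds because $r_{12}\ne0$. To prove part 3, suppose that $X$ obeys $Y$ and that $X^1$ and $X^2$ are dependent.

*Bounded functions with prescribed correlations.* Since $\Sigma_{12}\ne0$, the operator $T_{11}=T_{12}T_{12}^*$ is a nonzero orthogonal projection. Choose a unit vector $f_1$ in its range, and put $f_i=T_{i1}f_1$. By (2), $f_i\in\operatorname{ran}T_{ii}$, and

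$$Ef_i^2=1,\qquad E(f_if_j)=r_{ij}\langle f_1,T_{1i}T_{ij}T_{j1}f_1\rangle=r_{ij}\quad(i\neq j).\tag{8}$$

For each $i$, there are two unit vectors that make angles of $120^\circ$ with $v_i$ and with each other. Approximate them by members $v_j,v_h$ of $\mathcal V$. The three inner products among $v_i,v_j,v_h$ are then at most $-0.48$, so $r_{ij}r_{jh}r_{hi}\le-\rho^3/10$. By (2),

$$\Sigma_{ij}\Sigma_{jh}\Sigma_{hi}=r_{ij}r_{jh}r_{hi}\,T_{ii}.$$

Lemma 3 therefore gives $|f_i|\le(10/\rho^3)^{1/2}$ almost surely.

*Averaging.* For $v\in\mathcal V$, put

$$F_v=\frac1{N\sqrt\rho}\sum_{i:\,v_i=v}f_i.$$

Then $|F_v|\le C$. By (8),

$$E(F_vF_w)=v^\top w+\tau\,1\{v=w\},\qquad\tau=\frac{1-\rho}{N\rho}\le\frac{0.01}{|\mathcal V|}.$$

So the $F_v$ have the same inner products as the vectors $(v,\sqrt\tau\,e_v)$ in $\mathbb R^d\oplus\mathbb R^{\mathcal V}$, where the $e_v$ are the standard basis of $\mathbb R^{\mathcal V}$. Extend this isometry by zero on the orthogonal complement of their span. We obtain a linear map $L$ into $L_2$, of norm at most one, with $L(v,\sqrt\tau\,e_v)=F_v$.

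Let $G=(G_1,\dots,G_d)^\top$, where $G_l=L(e_l,0)$, and let $\eta_v=L(0,\sqrt\tau\,e_v)$. Then

$$F_v=v^\top G+\eta_v,\qquad\sum_{v\in\mathcal V}E\eta_v^2\le0.01.$$

*The contradiction.* For each $l$, choose $v\in\mathcal V$ within $0.01$ of $e_l$. Then

$$\|G_l\|\ge\|F_v\|-\|\eta_v\|-\|L(v-e_l,0)\|\ge0.89.$$

Hence $(E|G|^2)^{1/2}\ge0.89\sqrt d$, where $|G|$ is the Euclidean length of $G$.

On the other hand, every direction is within $0.01$ of a member of $\mathcal V$. So, almost surely,

$$0.99\,|G|\le\max_{v\in\mathcal V}v^\top G\le C+\Big(\sum_v\eta_v^2\Big)^{1/2}.$$

Taking $L_2$ norms gives $0.88\sqrt d\le C+0.1$. This is impossible, because $\sqrt d\ge2C$ and $C>3$. ∎

### Proof of Theorem 3

Take $Y$ from Theorem 2 with $\varepsilon=1/(k+3)$. Its relation is not additive. Let $p$ be the length of $Y$, and let $R=\operatorname{var}(Y)$. The matrix $R-(1-\varepsilon)I$ is positive semidefinite with diagonal entries $\varepsilon$, so $|R_{ab}|\le\varepsilon$ for $a\ne b$.

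Consider an axiom of order $k'\le k$ that holds for all positive binary vectors. Let $A_1,\dots,A_n$ be disjoint sets of nodes, of which the first $k'$ are singletons. We show that the axiom holds for $Y$ at these sets.

Replace each node $a$ by $m_a$ new nodes. Here $m_a=1$ for the $k'$ singleton nodes, and $m_a=m$ otherwise, with $m$ large. Let $Q_{xa}=m_a^{-1/2}$ if the new node $x$ replaces $a$, and let $Q_{xa}=0$ otherwise. Then $Q^\top Q=I$. The matrix

$$D=Q(R-I)Q^\top$$

has zero diagonal and satisfies $D\succeq-\varepsilon I$. In every row,

$$\sum_y|D_{xy}|^3\le k\varepsilon^3+pm^{-1/2}.$$

Since $|\sin(\pi t/2)-\pi t/2|\le|t|^3$, it follows that

$$I+\sin(\pi D/2)\succeq\big(1-\pi\varepsilon/2-k\varepsilon^3-pm^{-1/2}\big)I.$$

The right side is positive definite for large $m$. By Fact 2, there is a centered positive binary vector $X$ with covariance $I+D$.

The additive space of the variables that replace $a$ is spanned by their normalized sum $(Q^\top X)_a$ and their contrasts. The normalized sums have covariance $Q^\top(I+D)Q=R$. The coefficient vectors of the contrasts lie in the kernel of $D$. So the contrasts of each node are orthogonal to all the normalized sums and to the contrasts of the other nodes.

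By Fact 1, the ACI relation among these $p$ groups is the gaussian relation of $Y$. The sets $A_1,\dots,A_{k'}$ still correspond to singletons. The axiom holds for $X$, and hence it holds for $Y$ at $A_1,\dots,A_n$. ∎

### Proof of Proposition 2

Let $R$ be the correlation matrix, and put $D=R-I$, so that $\|D\|\le1/2$. The Hadamard power $D^{\odot\alpha}$ is a principal submatrix of the $\alpha$th Kronecker power of $D$. Hence $\|D^{\odot\alpha}\|\le\|D\|^\alpha$. Expanding the sine gives

$$\|\sin(\pi D/2)\|\le\sinh(\pi/4)<1.$$

By Fact 2, $R$ is the covariance matrix of a centered positive binary vector. Its ACI relation is the gaussian relation of $R$. ∎

### Proof of Proposition 3

Let $R=\operatorname{var}(Y)$, and choose $c>0$ with $cR^{-1}\succeq I$. By splitting the terms of a spectral decomposition into equal parts, write

$$cR^{-1}-I=\sum_lg_lg_l^\top,$$

a finite sum with $\|g_l\|_1<1$. Put $a_l=g_l/(1+|g_l|^2)^{1/2}$.

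Let $X$ consist of independent fair signs. Given $X$, let the $W^l$ be independent signs with means $a_l^\top X\in(-1,1)$. Then $(X,W)$ is a centered positive binary vector.

The errors $W^l-a_l^\top X$ are uncorrelated with each other and with $X$, and they have variances $1-|a_l|^2$. So the residual of $X$ after linear regression on $W$ has covariance

$$\Big(I+\sum_l\frac{a_la_l^\top}{1-|a_l|^2}\Big)^{-1}=\Big(I+\sum_lg_lg_l^\top\Big)^{-1}=R/c.$$

Hence the partial covariance of $X^A$ and $X^B$ given $(X^C,W)$ is $1/c$ times that of $Y^A$ and $Y^B$ given $Y^C$. The stated equivalence follows. ∎
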